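# Federated Quantization-Aware Training near the Rate–Distortion Limit of Every Convex Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for low-precision federated learning end in an error floor set by the size of the rounding error. We ask how many bits per weight a given loss really requires, and whether training can manage with that many. For a convex loss $F$ in $d$ variables, the volume of its $\varepsilon$-optimal set defines a rate $b_F(\varepsilon)$ that no number format of comparable range can undercut by more than a constant. We present an explicit format and a federated algorithm that reach excess loss $\varepsilon$ with $b_F(\varepsilon)+O(\log\log(1/\varepsilon))$ bits per weight, for every convex Lipschitz loss, in polynomially many rounds. Clients are stateless and compute gradients only at quantized models. Randomness is essential: in the worst case, deterministic algorithms need about $\frac12\log_2 d$ additional bits per weight, and this is tight.

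## 1 Introduction

Edge devices that take part in federated learning have little bandwidth and energy, so they should receive and use models with as few bits as possible. Wang, Berg, Acar and Zhou [1] proposed a method in which clients run quantization-aware training (QAT) in 8-bit floating point, models are rounded stochastically for communication, and the server keeps a high-precision model. For convex losses with gradients bounded by $G$, they prove convergence up to a floor of order $GS\sqrt d$, where $S$ bounds the grid spacing. For a model of norm $R$, a bound of this kind certifies accuracy $\varepsilon$ at about $\log_2(GR/\varepsilon)$ bits per weight, whatever the loss.

Their method has two further ingredients that the analysis leaves out. The parameters of the quantizer are learned by straight-through gradients, and the server spends its own computation on improving the quantized model. This raises the question of how far a server can get by learning the quantizer. There is much to gain, since a loss that is flat in most directions has accurate models with far shorter descriptions. The difficulty is that the server must discover the shape of the loss from gradients at models that are already this short.

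In this work, we show that learning the quantizer gets close to the information-theoretic limit for every convex loss. Our contributions are as follows:

1. A federated algorithm in which the server learns the weights, their mantissa lengths and a triangular error-feedback matrix together. Although rounding is discontinuous, the straight-through updates are those of an online convex optimization problem.
2. A proof that $b_F(\varepsilon)+2\log_2\log_2(GR/\varepsilon)+O(1)$ bits per weight suffice throughout training. Even a format designed for the shape of $F$, with unlimited computation, needs $b_F(\varepsilon)-O(1)$. The gap does not depend on the dimension.
3. A separation between stochastic and deterministic methods. The worst-case overhead of deterministic methods is $\frac12\log_2d$ bits per weight, up to lower-order terms. On some classes of losses, they need exponentially more bits per weight than our algorithm.

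## 2 Related Work

### 2.1 Convergence of Quantized Training

Li et al. [2] bound the error of quantized training in terms of the grid spacing, and [1] extends this to federated learning. Recent work gives floors for training without master weights [3], floors quadratic in the spacing [4], and bounds in terms of a loss-aware reconstruction error [5]. These results describe the error of the quantizer in use. We compare instead with the best possible format for the given loss.

Learning step sizes, bit-widths and clipping ranges by straight-through gradients is established practice [6, 7, 8]. Keung et al. [9] also train a triangular feedback matrix in this way in experiments. Joint convexity in a location and a triangular scale is familiar from Gaussian variational inference [10]. We use the same convexity for actual rounding errors, which depend on the parameters being learned.

### 2.2 Rate–Distortion Limits of Weight Quantization

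Hochreiter and Schmidhuber [11] connected the volume of a flat minimum with description length. The closest quantitative results concern quadratic losses with a known Hessian. There, sequential rounding with triangular feedback [12, 13, 14], combined with unequal step sizes, comes within $0.255$ bit of the waterfilling limit at high rate [15]. Harbuzova, Ordentlich and Polyanskiy [16] show nonconstructively that one codebook is within $0.11$ bit of that limit for all Hessians.

Our overhead is larger than these constants. In return, our result covers all convex losses and all rates, is constructive, and accesses the loss only through stochastic gradients at quantized models. We know of no earlier guarantee of this kind.

## 3 Method

### 3.1 Preliminaries

There are $K$ clients, and the objective is $F=\sum_kp_kF_k$ for a probability vector $(p_k)$. We write $\|\cdot\|$ for the Euclidean norm, $B_R$ for the centered ball of radius $R$ in $\mathbb R^d$, and $|\cdot|$ for volume. Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^d$.

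**Assumption 1.** Each $F_k:\mathbb R^d\to\mathbb R$ is convex. The function $F$ has a minimizer $w_*\in B_R$, which we fix, and $F_*=F(w_*)$.

**Assumption 2.** Client $k$ can draw stochastic subgradients $g_k(x;\xi)$ with $\mathbb E_\xi g_k(x;\xi)\in\partial F_k(x)$ and $\|g_k(x;\xi)\|\le G$.

In particular, each $F_k$ is $G$-Lipschitz. We assume neither smoothness nor similarity of the clients. As in the analysis of [1], activations are not quantized and high-precision arithmetic is treated as exact.

**Definition 1 (Rate of a loss).** For $\varepsilon>0$, let
$$
\mathcal S_\varepsilon=\{x:\ \|x-w_*\|\le R,\ F(x)\le F_*+\varepsilon\},\qquad
b_F(\varepsilon)=\frac1d\log_2\frac{|B_R|}{|\mathcal S_\varepsilon|}.
$$

For $\varepsilon\le GR$, the set $\mathcal S_\varepsilon$ contains a ball of radius $\varepsilon/G$. For any $\varepsilon>0$, contracting $\mathcal S_\varepsilon$ toward $w_*$ by a factor of two maps it into $\mathcal S_{\varepsilon/2}$. These facts give, respectively,
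$$
b_F(\varepsilon)\le\log_2(GR/\varepsilon),\qquad b_F(\varepsilon/2)\le b_F(\varepsilon)+1. \tag{1}
$$

The rate can be much smaller than the first bound. If $F$ depends on only $\ell\le d$ linear functions of the weights, as for a linear predictor with $\ell$ training examples, then $b_F(\varepsilon)\le\frac\ell d\log_2(GR/\varepsilon)$. If $F(w_*+x)-F_*\le\frac12x^\top Hx$ and $H\succeq0$ has eigenvalues $\lambda_i$, we get the waterfilling expression
$$
b_F(\varepsilon)\le\frac1{2d}\sum_i\log_2\max\Big\{1,\frac{\lambda_iR^2}{2\varepsilon}\Big\}.
$$
Both bounds follow by shrinking $B_R$ along the relevant axes.

### 3.2 Number Representation

We let the mantissa length vary between weights and constrain only its average. Put $a=R/\sqrt d$. For an integer $M\ge1$, define
$$
\mathcal C_M=\Big\{q\in B_{4R}:\ q_i\in a2^{-m_i}\mathbb Z\text{ for some integers }m_i\ge0\text{ with }\sum_im_i\le Md\Big\}.
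$$
This format does not depend on the loss.

With $\mu=\lceil\log_2M\rceil$, each weight is stored in four fields:

- a sign bit;
- the integer part of $|q_i|/a$, in unary;
- the length $m_i$, as $\lfloor m_i/2^\mu\rfloor$ in unary followed by a $\mu$-bit remainder;
- the $m_i$ fractional bits of $|q_i|/a$.

Since $\sum_i|q_i|/a\le4d$, the average lengths of these fields are at most $1$, $5$, $\mu+2$ and $M$. Every model in $\mathcal C_M$ therefore takes at most
$$
M+\lceil\log_2M\rceil+8\quad\text{bits per weight}, \tag{2}
$$
including all side information.

### 3.3 Unbiased Quantized Communication

Let $Q_{\rm det}(x;s)$ be a nearest multiple of $s$. Let $Q_{\rm rand}(x;s)$ round $x$ to one of the two adjacent multiples of $s$, with probabilities chosen so that the mean is $x$. On vectors, both operators act coordinatewise.

The server holds weights $w$ and a lower-triangular matrix $A$ with positive diagonal. The diagonal sets the mantissa lengths. The other entries pass each rounding error on to later weights.

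**Algorithm 1: Quantize$(w,A)$.** For $i=1,\dots,d$:

1. Set $m_i=\max\{0,\lceil\log_2(a/A_{ii})\rceil\}$ and $s_i=a2^{-m_i}$.
2. Set $x_i=w_i+\sum_{j<i}A_{ij}r_j$.
3. Set $q_i=Q_{\rm rand}(x_i;s_i)$ and $r_i=(q_i-x_i)/A_{ii}$.

Return $q$, $r$ and $s$.

Since $s_i\le A_{ii}$, the output satisfies
$$
q=w+Ar,\qquad |r_i|\le1,\qquad \mathbb E[r_i\mid r_1,\dots,r_{i-1}]=0. \tag{3}
$$

### 3.4 On-Device Quantization-Aware Training

Clients run deterministic QAT on the grid they receive, with temporary master weights as in [1]. They upload an averaged gradient, quantized in the manner of QSGD [17].

**Algorithm 2: LocalUpdate$(k,q,s)$.**

1. Set $v_1=q$.
2. For $u=1,\dots,U$, draw $g_u=g_k(Q_{\rm det}(v_u;s);\xi_u)$ and set $v_{u+1}=v_u-\eta g_u$.
3. Return $h=Q_{\rm rand}\big(\frac1U\sum_ug_u;\ G/\sqrt d\big)$.

We always have $\|h\|\le2G$. Sending a sign and a unary magnitude for each coordinate therefore takes at most $4d$ bits in total.

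### 3.5 Server-Side Optimization and Overall Algorithm

Fix integers $n\ge2$ and $M\ge\log_2n+6$. The server keeps $A$ in the set
$$
\mathcal A=\Big\{A\text{ lower triangular}:\ A_{ii}>0,\ \ \|A\|_{\rm F}\le\frac R{3n},\ \ (\det A)^{1/d}\ge a2^{2-M}\Big\}.
$$
The determinant constraint is the bit budget. The set is compact, and it is convex because $\sum_i\log A_{ii}$ is concave. We write $\Pi$ for Euclidean projection and use the step sizes
$$
\gamma=\frac R{G\sqrt T},\qquad \gamma'=\frac R{3nG\sqrt{(1+d/P)T}}.
$$

**Algorithm 3: Federated QAT with a learned quantizer.** Start from $w_1=0$ and $A_1=a2^{2-M}I\in\mathcal A$. For $t=1,\dots,T$:

1. Independently for $j=1,\dots,P$, draw a client $k_j\sim(p_k)$ and compute $(q_t^j,r_t^j,s_t)=\text{Quantize}(w_t,A_t)$.
2. If $\|A_tr_t^j\|\le R$, obtain $h_t^j=\text{LocalUpdate}(k_j,q_t^j,s_t)$. Otherwise declare an overflow and set $q_t^j=h_t^j=0$.
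3. Compute $h_t=\frac1P\sum_jh_t^j$ and $H_t=\frac1P\sum_jh_t^j(r_t^j)^\top$.
4. Update $w_{t+1}=\Pi_{B_{2R}}(w_t-\gamma h_t)$ and $A_{t+1}=\Pi_{\mathcal A}(A_t-\gamma'H_t)$.

Return $\hat q=q_\tau^1$, where $\tau$ is uniform on $\{1,\dots,T\}$.

The updates are the straight-through gradients of $q=w+Ar$ with $r$ held fixed. On the diagonal of $A$, they have the form of the learned-step-size gradient [6]. A round costs the server $O(Pd^2)$ operations and a projection onto $\mathcal A$. This projection only rescales the strictly lower part of the matrix, so it reduces to a convex program in $d+1$ variables.

## 4 Convergence Analysis and Theoretical Motivations

We state the main results here and give the proofs in the Appendix.

**Theorem 4.1 (Convergence).** *Suppose Assumptions 1 and 2 hold and $0\le\eta\le R/(2UG)$. Every model that Algorithm 3 sends, takes a gradient at, or returns lies in $\mathcal C_M$. For every $\varepsilon>0$ such that*
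$$
b_F(\varepsilon)\le M-\log_2n-6,
$$
*its output satisfies*
$$
\mathbb EF(\hat q)-F_*\le\varepsilon+2^{1-n}GR+\underbrace{\frac{GR}{\sqrt T}\Big(5+\frac2n\sqrt{\frac dP}\Big)+4\eta UG^2}_{\mathcal E}.
$$

**Corollary 4.2 (Bits per weight).** *Let $0<\varepsilon\le GR$. Choose*
$$
n=\Big\lceil\log_2\frac{12GR}\varepsilon\Big\rceil,\qquad M=\lceil b_F(\varepsilon)+\log_2n\rceil+7,\qquad 0\le\eta\le\frac\varepsilon{24UG^2}.
$$
*Then $\mathbb EF(\hat q)-F_*\le\varepsilon$ after $T=O\big((1+d/P)(GR/\varepsilon)^2\big)$ rounds. Every upload takes at most $4$ bits per weight, and every model takes at most*
$$
b_F(\varepsilon)+2\log_2n+19\quad\text{bits per weight}.
$$

**Proof Structure.** The first step shows that the algorithm competes with every fixed pair $(\bar w,\bar A)$. We compare the actual model $w_t+A_tr$ with the virtual model $\bar w+\bar Ar$, built from the same residual $r$. The virtual model need not lie on any grid. The difference between the two models is linear in the parameters, so the regret bound of online gradient descent [18] applies. By (3), the residual can then be replaced by a Gaussian.

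**Lemma 1.** *Under the assumptions of Theorem 4.1, every $\bar w\in B_{2R}$ and $\bar A\in\mathcal A$ satisfy*
$$
\mathbb EF(\hat q)\le\mathbb EF\big(\bar w+\tfrac32\bar AZ\big)+2^{-n}GR+\mathcal E.
$$

The second step constructs a good pair from the volume of $\mathcal S_\varepsilon$ alone.

**Lemma 2.** *For every $\varepsilon>0$, there are $\bar w\in\mathcal S_\varepsilon$ and a lower-triangular $A_0$ with positive diagonal such that:*

1. $(\det A_0)^{1/d}\ge a2^{-b_F(\varepsilon)}/\sqrt{2\pi e}$ *and* $\|A_0\|_{\rm F}\le R$;
2. $\bar w+A_0v\in\mathcal S_\varepsilon$ *whenever* $\|v\|\le1$;
3. $\mathbb EF\big(\bar w+\frac1{2n}A_0Z\big)\le F_*+\varepsilon+2^{-n-1}GR$ *for every integer* $n\ge1$.

**Remark 1.** The algorithm does not need to know $b_F$. Given a budget $M$, Theorem 4.1 holds for every $\varepsilon$ that the budget permits. Since $\mathcal E$ can be made arbitrarily small, this replaces the floor $GS\sqrt d$ of [1] by a floor determined by the volume of the sublevel sets.

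**Remark 2.** Parts 2 and 3 of Lemma 2 explain the role of stochastic rounding. An arbitrary residual can have norm of order $\sqrt d$. To accommodate it, we must shrink $A_0$ by that factor, which costs $\frac12\log_2d$ bits. For a residual satisfying (3), a factor of order $n\approx\log(GR/\varepsilon)$ suffices.

**Remark 3.** The parameter $n$ trades bits for rounds. Doubling it costs one mantissa bit and halves the dimension-dependent part of $\mathcal E$. The proof of Lemma 1 also applies when $\mathcal A$ is restricted to diagonal or banded matrices, which are cheaper to store. Only Lemma 2 needs the full triangle.

## 5 Lower Bounds and the Role of the Rounding Mode

### 5.1 Comparison with Arbitrary Formats

A format tailored to a single loss could consist of its minimizer alone. We therefore let a competing format know the shape of the loss, but not its position. Write $F_\theta(x)=F(x-\theta+w_*)$ for the translate of $F$ with minimizer $\theta\in B_R$. All these translates have the same rate, and Corollary 4.2 applies to each of them.

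**Proposition 5.1.** *Let $\mathcal C\subset B_{\Gamma R}$ have at most $2^{bd}$ points, and let $\theta$ be uniform in $B_R$. Then*
$$
\Pr\Big[\min_{q\in\mathcal C}F_\theta(q)\le F_*+\varepsilon\Big]\le2^{-d\,(b_F(\varepsilon)-b-\log_2(\Gamma+1))}.
$$
*In particular, if a method with outputs in such a set $\mathcal C\subset B_{4R}$ has expected excess loss at most $\varepsilon$ on every translate, then $b\ge b_F(\varepsilon)-5$.*

This is the classical volume bound of rate–distortion theory. It shows that Corollary 4.2 is optimal for each convex loss, up to an additive $O(\log\log(GR/\varepsilon))$ bits.

### 5.2 Deterministic versus Stochastic Rounding

The next result allows any format, and unlimited memory and computation. It covers error feedback, learned ranges stored in finitely many bits, and all forms of server-side optimization.

**Theorem 5.2 (Randomness is necessary).** *Let $\mathcal C\subset\mathbb R^d$ have at most $2^{bd}$ points. Consider an algorithm that tosses at most $\kappa$ fair coins in total, obtains the exact values $F(q)$ and $\nabla F(q)$ at no more than $T$ points $q\in\mathcal C$, and returns a point of $\mathcal C$. Put $\Lambda=\kappa+\ln(2T+2)$.*

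*There is a convex $G$-Lipschitz function $F$, with Lipschitz gradient and a minimizer in $B_R$, on which every run has excess loss at least $GR\,2^{-b-3}$, although*
$$
b_F(\varepsilon)\le\max\Big\{0,\ b-\frac12\log_2\frac d\Lambda\Big\}+4\qquad\text{for every }\varepsilon>0.
$$

Our algorithm with rounding to nearest matches the leading term.

**Theorem 5.3 (Deterministic upper bound).** *Let $d\ge2$, and suppose one client has exact values and subgradients of $F$. Run Algorithm 3 with $P=U=1$ and $n=\lceil\sqrt d\rceil$, using $Q_{\rm det}$ in Algorithm 1 and unquantized gradients. If $M\ge b_F(\varepsilon)+\frac12\log_2d+7$, then all queries lie in $\mathcal C_M$ and*
$$
\min_{t\le T}F(q_t^1)-F_*\le\varepsilon+7GR/\sqrt T.
$$

**Remark 4 (Exponential separation).** Take $\varepsilon=GR/(16\sqrt d)$ and consider the losses with $b_F(\varepsilon)\le4$. Algorithm 3 reaches accuracy $\varepsilon$ on all of them with $O(\log\log d)$ bits per weight and $O(d^2)$ gradient evaluations. By Theorem 5.2, any algorithm that does so has $b>\frac12\log_2(d/\Lambda)$. A deterministic algorithm therefore needs $(\frac12-o(1))\log_2d$ bits per weight, even with $2^{d^{o(1)}}$ queries.

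**Remark 5.** In [1], error feedback is suggested as the way to repair biased communication. Theorem 5.2 shows that no deterministic repair recovers the bit-width attainable with stochastic rounding. It does not conflict with deterministic rounding in the local steps, which our algorithm retains.

## 6 Conclusions and Future Work

For convex losses, the volume of the near-optimal set determines the precision needed for training, up to an additive doubly logarithmic term. A server that learns its quantizer attains this precision using only gradients at quantized models, provided that it rounds stochastically.

The results are asymptotic. The constant in Corollary 4.2 is too large to give a guarantee at eight bits, and we report no experiments. We do not know whether the doubly logarithmic term can be removed in polynomial time, or whether the factor $1+d/P$ in the number of rounds and the quadratic server memory are necessary. The analysis allows local steps but shows no benefit from them. Nonconvex losses and quantized activations remain open.

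## References

[1] B. Wang, A. Berg, D. A. E. Acar, C. Zhou. Towards federated learning with on-device training and communication in 8-bit floating point. arXiv:2407.02610.

[2] H. Li, S. De, Z. Xu, C. Studer, H. Samet, T. Goldstein. Training quantized nets: a deeper understanding. NeurIPS, 2017.

[3] M. Nikdan, A. Zandieh, D. Alistarh, V. Mirrokni. ECO: quantized training without full-precision master weights. arXiv:2601.22101.

[4] A. Eamaz. What does straight-through SGD converge to? Rounded activations and quantized weights. arXiv:2612.41547.

[5] V. Counathe, B. Athiwaratkun, C. De Sa, T. Zhang. QUASAR: lowering the loss floor of quantization-aware training with loss-aware reconstruction. arXiv:2608.13966.

[6] S. Esser et al. Learned step size quantization. ICLR, 2020.

[7] S. Uhlich et al. Mixed precision DNNs: all you need is a good parametrization. ICLR, 2020.

[8] A. Kuzmin et al. FP8 quantization: the power of the exponent. NeurIPS, 2022.

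[9] W.-Y. Keung, C. Cui, W.-K. Ma, J. Cid-Sueiro, H. V. Cheng. Revisiting error feedback for model quantization. arXiv:2610.18139.

[10] E. Challis, D. Barber. Gaussian Kullback–Leibler approximate inference. JMLR, 2013.

[11] S. Hochreiter, J. Schmidhuber. Flat minima. Neural Computation, 1997.

[12] L. Babai. On Lovász' lattice reduction and the nearest lattice point problem. Combinatorica, 1986.

[13] E. Frantar, S. Ashkboos, T. Hoefler, D. Alistarh. GPTQ: accurate post-training quantization for generative pre-trained transformers. ICLR, 2023.

[14] J. Chee, Y. Cai, V. Kuleshov, C. De Sa. QuIP: 2-bit quantization of large language models with guarantees. NeurIPS, 2023.

[15] O. Ordentlich, Y. Polyanskiy. High-rate quantized matrix multiplication. Preprint, 2026.

[16] A. Harbuzova, O. Ordentlich, Y. Polyanskiy. Price of metric universality in vector quantization is at most 0.11 bit. arXiv:2602.05790.

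[17] D. Alistarh et al. QSGD: communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.

[18] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[19] S. Stein. The symmetry function in a convex body. Pacific J. Math., 1956.

[20] H. Knothe. Contributions to the theory of convex bodies. Michigan Math. J., 1957.

[21] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry.* Cambridge University Press, 1989.

[22] J. Bourgain, V. Milman. New volume ratio properties for convex symmetric bodies in $\mathbb R^n$. Invent. Math., 1987.

[23] I. Bárány, Z. Füredi. Computing the volume is difficult. Discrete Comput. Geom., 1987.

[24] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

# Appendix

## A Quantization Function

**Lemma 3 (Bit budget).** *Every model sent, evaluated or returned by Algorithm 3 lies in $\mathcal C_M$. Within a local update, $\|Q_{\rm det}(v_u;s)-q\|\le2\eta UG$.*

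*Proof.* Considering $A_{ii}\le a$ and $A_{ii}>a$ separately gives
$$
m_i\le\log_2(a/A_{ii})+1+A_{ii}^2/a^2.
$$
For $A\in\mathcal A$, summing yields $\sum_im_i\le(M-2)d+d+d/(9n^2)\le Md$. Without overflow, $\|q\|\le\|w\|+\|Ar\|\le3R$. With overflow, the model is $0\in\mathcal C_M$.

The local models use the same grid as $q$. Since $q$ is a grid point, $\|Q_{\rm det}(v_u;s)-v_u\|\le\|q-v_u\|\le\eta UG$. The triangle inequality gives the stated bound, and the local models have norm at most $3R+2\eta UG\le4R$. ∎

**Lemma 4 (Gaussian comparison).** *Let $r$ satisfy the last two conditions in (3). For every convex $\phi:\mathbb R^d\to[0,\infty)$,*
$$
\mathbb E\phi(r)\le\mathbb E\phi\big(\tfrac32Z\big).
$$
*Moreover, $\Pr[\|Ar\|>R]\le2^{-n}$ for every fixed $A\in\mathcal A$.*

*Proof.* If $X\in[-1,1]$ has mean zero and $\psi$ is convex, then $\mathbb E\psi(X)\le\frac12(\psi(1)+\psi(-1))$. Apply this conditionally on $r_1,\dots,r_{d-1}$ to replace $r_d$ by an independent random sign. Averaging over that sign leaves a convex function of the remaining coordinates, so we can continue with $r_{d-1},\dots,r_1$. Hence $\mathbb E\phi(r)\le\mathbb E\phi(\operatorname{sign}Z)$.

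Since $\operatorname{sign}Z=\mathbb E[\sqrt{\pi/2}\,Z\mid\operatorname{sign}Z]$, Jensen's inequality bounds this by $\mathbb E\phi(\sqrt{\pi/2}\,Z)$. The function $t\mapsto\mathbb E\phi(tZ)$ is even and convex, and thus nondecreasing for $t\ge0$. This proves the first claim.

For the second claim, take $\phi(x)=\exp(n^2\|Ax\|^2/R^2)$. Let $\lambda_i$ be the eigenvalues of $9n^2A^\top A/R^2$, which sum to at most one. By rotation invariance and Jensen's inequality,
$$
\mathbb E\phi(r)\le\mathbb E\exp\Big(\frac14\sum_i\lambda_iZ_i^2\Big)\le\mathbb Ee^{Z_1^2/4}=\sqrt2.
$$
Markov's inequality gives $\Pr[\|Ar\|>R]\le\sqrt2e^{-n^2}\le2^{-n}$ for $n\ge2$. ∎

## B A Good Quantizer for Every Convex Loss

This section proves Lemma 2. It combines three classical tools: Stein's averaging argument [19], Knothe's triangular transport [20], and the argument behind Pisier's $K$-convexity estimate [21], in its form based on Bernstein's inequality (see [22]). The matrix $A_0$ will be the linear part of the transport map.

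**Step 1: A symmetric subset.** For $w\in\mathcal S_\varepsilon$, let $\mathcal D_w=\{x:w+x\in\mathcal S_\varepsilon,\ w-x\in\mathcal S_\varepsilon\}$. The change of variables $(w,x)\mapsto(w+x,w-x)$ gives
$$
\int_{\mathcal S_\varepsilon}|\mathcal D_w|\,dw=2^{-d}|\mathcal S_\varepsilon|^2.
$$
We can therefore choose $\bar w\in\mathcal S_\varepsilon$ such that $\mathcal D=\mathcal D_{\bar w}$ has volume at least $2^{-d}|\mathcal S_\varepsilon|$.

The set $\mathcal D$ is compact, convex and symmetric about zero, and $\bar w+\mathcal D\subset\mathcal S_\varepsilon$. It lies in $B_R$ because $\mathcal S_\varepsilon$ has diameter at most $2R$. Since $B_R\supset[-a,a]^d$,
$$
|\mathcal D|^{1/d}\ge\tfrac12\,2^{-b_F(\varepsilon)}|B_R|^{1/d}\ge a2^{-b_F(\varepsilon)}. \tag{4}
$$

We will use the following consequence of symmetry and convexity:

$(*)$ The integral of a $\mathcal D$-valued function against a signed measure of total variation at most one lies in $\mathcal D$.

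**Step 2: The triangular transport.** Let $X$ be uniform on the interior of $\mathcal D$. Let $f_i$ be the density of $(X_1,\dots,X_i)$, with $f_0=1$. Marginals of a uniform measure on a convex body are log-concave, so $f_i$ is positive and continuous on the corresponding projection of the interior.

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Define $\Psi:\mathbb R^d\to\mathcal D$ recursively: $\Psi_i(z)$ is the $\Phi(z_i)$-quantile of $X_i$, conditionally on $X_j=\Psi_j(z)$ for all $j<i$. Then $\Psi_i$ depends only on $z_1,\dots,z_i$. It is bounded and continuously differentiable in $z_i$, with
$$
\partial_i\Psi_i(z)=\varphi(z_i)\,\frac{f_{i-1}(\Psi_1,\dots,\Psi_{i-1})}{f_i(\Psi_1,\dots,\Psi_i)}>0.
$$
As $f_d=1/|\mathcal D|$, the product telescopes:
$$
\prod_i\partial_i\Psi_i(z)=|\mathcal D|\prod_i\varphi(z_i). \tag{5}
$$

**Step 3: Its linear part.** Define $A_0=\mathbb E[\Psi(Z)Z^\top]$. This matrix is lower triangular, since $\Psi_i(Z)$ is independent of $Z_j$ for $j>i$. Integration by parts in $z_i$ gives $(A_0)_{ii}=\mathbb E\,\partial_i\Psi_i(Z)>0$. By Hölder's inequality, (5) and Jensen's inequality,
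$$
(\det A_0)^{1/d}\ge\mathbb E\prod_i\big(\partial_i\Psi_i(Z)\big)^{1/d}
\ge|\mathcal D|^{1/d}\exp\big(\mathbb E\ln\varphi(Z_1)\big)
=\frac{|\mathcal D|^{1/d}}{\sqrt{2\pi e}}.
$$
Bessel's inequality gives $\|A_0\|_{\rm F}^2\le\mathbb E\|\Psi(Z)\|^2\le R^2$. Together with (4), this proves part 1.

If $\|v\|\le1$, then $\mathbb E|\langle Z,v\rangle|\le1$. Thus $A_0v=\mathbb E[\Psi(Z)\langle Z,v\rangle]$ lies in $\mathcal D$ by $(*)$, which proves part 2.

**Step 4: The linear part stays near the body.** Expand $\Psi=\sum_{j\ge0}\Psi^{(j)}$ into its orthogonal Hermite components in Gaussian $L^2$, where $j$ is the degree. By definition, $\Psi^{(1)}(z)=A_0z$. For $|\rho|\le1$, put
$$
\Psi_\rho(z)=\mathbb E\,\Psi\big(\rho z+\sqrt{1-\rho^2}\,Z\big)\in\mathcal D.
$$
Mehler's formula states that $\Psi_\rho=\sum_j\rho^j\Psi^{(j)}$.

Bernstein's inequality states that a real polynomial $p$ of degree at most $n$ satisfies $|p'(0)|\le n\max_{[-1,1]}|p|$. After rescaling, $|p'(0)|\le2n\max_{[-1/2,1/2]}|p|$. By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most one, such that
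$$
\int p\,d\nu=\frac{p'(0)}{2n}\qquad\text{whenever }\deg p\le n.
$$

Let $Y=\int\Psi_\rho(Z)\,d\nu(\rho)$. Then $Y\in\mathcal D$ by $(*)$, and
$$
Y-\frac{A_0Z}{2n}=\sum_{j>n}c_j\Psi^{(j)}(Z),\qquad |c_j|=\Big|\int\rho^j\,d\nu\Big|\le2^{-j}.
$$
By orthogonality, the right-hand side has second moment at most $4^{-n-1}\mathbb E\|\Psi(Z)\|^2\le4^{-n-1}R^2$. Since $F(\bar w+Y)\le F_*+\varepsilon$ and $F$ is $G$-Lipschitz, part 3 follows. ∎

## C Convergence Analysis of Algorithm 3

### C.1 Lemma on a Single Communication Round

Fix $\bar w\in B_{2R}$ and $\bar A\in\mathcal A$. Write $\mathbb E_t$ for expectation conditional on the history before round $t$. Using the Frobenius inner product for matrices, define
$$
V_t=\langle h_t,w_t-\bar w\rangle+\langle H_t,A_t-\bar A\rangle.
$$

**Lemma 5.** *In every round,*
$$
\mathbb E_tF(q_t^1)\le\mathbb E_tV_t+\mathbb EF\big(\bar w+\tfrac32\bar AZ\big)+2^{-n}GR+4\eta UG^2, \tag{6}
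$$
$$
\|h_t\|^2\le4G^2,\qquad \mathbb E_t\|H_t\|_{\rm F}^2\le4G^2(1+d/P). \tag{7}
$$

*Proof.* Given the history, the pairs $(h_t^j,r_t^j)$ are independent and identically distributed. Write $(h,r)$ for the first pair and $k$ for its client. Put
$$
q=w_t+A_tr,\qquad y=\bar w+\bar Ar,
$$
and let $\chi$ be the indicator of no overflow. Thus $q_t^1=\chi q$, and $h=0$ when $\chi=0$. Since $q-y=(w_t-\bar w)+(A_t-\bar A)r$,
$$
\mathbb E_tV_t=\mathbb E_t\langle h,q-y\rangle. \tag{8}
$$

Condition also on $r$ and $k$, and suppose $\chi=1$. Then $q$ and $y$ are fixed. Let $x_u=Q_{\rm det}(v_u;s_t)$, and let $\bar g_u\in\partial F_k(x_u)$ be the mean of $g_u$ given the earlier local steps. By convexity, Lipschitz continuity and Lemma 3,
$$
\begin{aligned}
\langle\bar g_u,q-y\rangle&\ge F_k(x_u)-F_k(y)-G\|x_u-q\|\\
&\ge F_k(q)-F_k(y)-4\eta UG^2.
\end{aligned}
$$
The upload is unbiased, and $k\sim(p_k)$ is independent of $r$. Averaging over $u$, $k$ and $r$ in (8) therefore gives
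$$
\mathbb E_tV_t\ge\mathbb E_t\big[\chi\,(F(q)-F(y))\big]-4\eta UG^2.
$$

Next, $F(0)\le F_*+GR\le F(y)+GR$. For both values of $\chi$, it follows that
$$
F(q_t^1)\le\chi\,(F(q)-F(y))+F(y)+(1-\chi)GR.
$$
Apply Lemma 4 conditionally on the history, with $\phi(x)=F(\bar w+\bar Ax)-F_*$. It gives $\mathbb E_tF(y)\le\mathbb EF(\bar w+\frac32\bar AZ)$ and $\mathbb E_t(1-\chi)\le2^{-n}$. This proves (6).

The first bound in (7) follows from $\|h_t^j\|\le2G$. By (3), the variables $r_i$ are orthogonal and have second moments at most one. Bessel's inequality, applied to each coordinate of $h$, gives $\|\mathbb E_t[hr^\top]\|_{\rm F}^2\le\mathbb E_t\|h\|^2\le4G^2$. By independence,
$$
\mathbb E_t\|H_t\|_{\rm F}^2\le\|\mathbb E_t[hr^\top]\|_{\rm F}^2+\frac1P\,\mathbb E_t\big[\|h\|^2\|r\|^2\big]\le4G^2\Big(1+\frac dP\Big).\qquad∎
$$

### C.2 Proof of the Main Theorem

*Proof of Lemma 1.* Projection onto a convex set does not increase the distance to its points. Hence
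$$
\langle h_t,w_t-\bar w\rangle\le\frac{\|w_t-\bar w\|^2-\|w_{t+1}-\bar w\|^2}{2\gamma}+\frac\gamma2\|h_t\|^2,
$$
and the same inequality holds for $H_t$, $A_t$, $\bar A$ and $\gamma'$. Sum over $t$, and use (7) together with $\|w_1-\bar w\|\le2R$ and $\|A_1-\bar A\|_{\rm F}\le2R/(3n)$. With the chosen step sizes,
$$
\frac1T\sum_t\mathbb EV_t\le\frac{4GR}{\sqrt T}+\frac{4GR}{3n}\sqrt{\frac{1+d/P}T}\le\frac{GR}{\sqrt T}\Big(5+\frac2n\sqrt{\frac dP}\Big). \tag{9}
$$
Averaging (6) over $t$ completes the proof. ∎

*Proof of Theorem 4.1.* Lemma 3 gives the claim about $\mathcal C_M$. Take $\bar w$ and $A_0$ from Lemma 2, and put $\bar A=A_0/(3n)$. Then $\bar w\in B_{2R}$ and $\|\bar A\|_{\rm F}\le R/(3n)$. Since $3\sqrt{2\pi e}<16$,
$$
(\det\bar A)^{1/d}\ge\frac{a2^{-b_F(\varepsilon)}}{16n}\ge a2^{2-M}.
$$
Thus $\bar A\in\mathcal A$. As $\frac32\bar A=A_0/(2n)$, Lemma 1 and part 3 of Lemma 2 give
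$$
\mathbb EF(\hat q)-F_*\le\varepsilon+2^{-n-1}GR+2^{-n}GR+\mathcal E\le\varepsilon+2^{1-n}GR+\mathcal E.\qquad∎
$$

*Proof of Corollary 4.2.* By (1), Theorem 4.1 applies with $\varepsilon/2$ in place of $\varepsilon$. The terms $2^{1-n}GR$ and $4\eta UG^2$ are each at most $\varepsilon/6$. So is the remaining term, once
$$
T\ge36\Big(5+\frac2n\sqrt{\frac dP}\Big)^2\Big(\frac{GR}\varepsilon\Big)^2.
$$
We have $n\ge4$ and $b_F(\varepsilon)\le n$, so $M\le b_F(\varepsilon)+\log_2n+8\le4n$. By (2), each model takes at most $b_F(\varepsilon)+2\log_2n+19$ bits per weight. ∎

### C.3 Proof of Theorem 5.3

Since $\log_2n\le\frac12\log_2d+1$, the same comparator $\bar A=A_0/(3n)$ lies in $\mathcal A$. With rounding to nearest, we still have $q_t^1=w_t+A_tr_t^1$, and now $\|r_t^1\|\le\sqrt d/2$. Hence no overflow occurs, and the proof of Lemma 3 is unchanged.

By part 2 of Lemma 2, $y_t=\bar w+\bar Ar_t^1$ lies in $\mathcal S_\varepsilon$. Convexity gives
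$$
F(q_t^1)-F_*-\varepsilon\le F(q_t^1)-F(y_t)\le\langle h_t,q_t^1-y_t\rangle=V_t.
$$
The bounds (7) hold because $\|h_t\|\le G$ and $\|H_t\|_{\rm F}^2\le G^2d$. Therefore (9) holds, and its right-hand side is at most $7GR/\sqrt T$. ∎

## D Proofs of the Lower Bounds

### D.1 Proof of Proposition 5.1

If $q\in\mathcal C$ is $\varepsilon$-optimal for $F_\theta$, then $q-\theta$ belongs to
$$
\mathcal N=\{x:\ \|x\|\le(\Gamma+1)R,\ F(w_*+x)\le F_*+\varepsilon\}.
$$
By convexity, $w_*+\mathcal N/(\Gamma+1)\subset\mathcal S_\varepsilon$. For each $q$, the event therefore has probability at most $|\mathcal N|/|B_R|\le(\Gamma+1)^d2^{-db_F(\varepsilon)}$. A union bound proves the first claim.

For the second claim, Markov's inequality shows that the output is $2\varepsilon$-optimal with probability at least $\frac12$. The first claim and (1) then give
$$
b\ge b_F(2\varepsilon)-\log_25-1/d\ge b_F(\varepsilon)-5.\qquad∎
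$$

### D.2 Proof of Theorem 5.2

The idea comes from the hardness of deterministic volume computation [23]. We answer queries as if the set of minimizers were a small ball, and then show that a much larger set is consistent with the answers.

**A point far from the format.** Let $\delta=R2^{-b-1}$. The balls of radius $\delta$ around the points of $\mathcal C$ cover at most a $2^{-d}$ fraction of $B_R$. Choose $\theta\in B_R$ at distance greater than $\delta$ from $\mathcal C$. For $q\in\mathcal C$, write $v(q)=(q-\theta)/\|q-\theta\|$.

**A family of losses.** Put $L=2G/\delta$. For a finite nonempty set $\mathcal V$ of unit vectors, define
$$
f_{\mathcal V}(x)=G\max\Big\{0,\ \max_{v\in\mathcal V}\langle v,x-\theta\rangle-\frac\delta2\Big\},\qquad
F_{\mathcal V}(x)=\min_z\Big\{f_{\mathcal V}(z)+\frac L2\|x-z\|^2\Big\}.
$$
The function $F_{\mathcal V}$ is the Moreau envelope of a convex $G$-Lipschitz function. It is therefore convex, $G$-Lipschitz and $L$-smooth, with gradient $L(x-z)$ at the minimizing $z$. Also $0\le F_{\mathcal V}\le f_{\mathcal V}$, so every zero of $f_{\mathcal V}$ minimizes $F_{\mathcal V}$. We take $w_*=\theta$.

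Suppose that $q\in\mathcal C$ and $v(q)\in\mathcal V$. Let $z=q-\frac\delta2v(q)$. The vector $z-\theta$ is a positive multiple of $v(q)$ of length greater than $\delta/2$. Thus $v(q)$ attains the maximum in $f_{\mathcal V}(z)$, and $L(q-z)=Gv(q)\in\partial f_{\mathcal V}(z)$. It follows that $z$ is the minimizing point, and
$$
F_{\mathcal V}(q)=G\big(\|q-\theta\|-\delta\big)+\frac{G\delta}4,\qquad \nabla F_{\mathcal V}(q)=Gv(q). \tag{10}
$$
The right-hand sides do not depend on $\mathcal V$.

**The hard instance.** Simulate the algorithm for each of the $2^\kappa$ coin sequences, answering every query by (10). Let $\mathcal V$ consist of $v(q)$ for all queries and outputs $q$ of all these runs. It has at most $2^\kappa(T+1)\le e^\Lambda/2$ elements.

Take $F=F_{\mathcal V}$. By (10) and induction on the number of queries, each actual run on $F$ coincides with its simulation. Its output therefore has excess loss at least $G\delta/4=GR\,2^{-b-3}$.

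**Its rate.** A spherical cap $\{x:\langle v,x\rangle>t\}$, with $t\ge0$, has normalized measure at most $e^{-dt^2/2}$ on the unit sphere [24, Lemma 2.2]. Conditioning on the radius gives the same bound in the unit ball. Let $X$ be uniform in $B_\varrho$, where
$$
\varrho=\min\Big\{R,\ \delta\sqrt{\frac d{8\Lambda}}\Big\}.
$$
For each $v\in\mathcal V$,
$$
\Pr\big[\langle v,X\rangle>\delta/2\big]\le\exp\Big(-\frac{d\delta^2}{8\varrho^2}\Big)\le e^{-\Lambda}.
$$
By a union bound, at least half of the ball $\theta+B_\varrho$ consists of minimizers of $F$. For every $\varepsilon>0$, this gives
$$
b_F(\varepsilon)\le\log_2\frac R\varrho+\frac1d
\le\max\Big\{0,\ b+\frac52-\frac12\log_2\frac d\Lambda\Big\}+1,
$$
which implies the stated bound. ∎
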